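\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gY}{\mathcal{Y}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\Faff}{\gF_{\mathrm{aff}}(G)}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ind}[1]{\mathbf{1}[#1]}
\allowdisplaybreaks

\title{Minimax bounds for structured prediction\\ that scale with the whole factor graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A factor-graph predictor assigns $l$ binary labels to an input by maximizing a sum of unary and pairwise potentials.
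The known minimax lower bound for such predictors under the Hamming loss involves a single pair of labels, and its tightness was left open.
We give a lower bound that uses all labels at once.
For affine potentials in $k$ features on any connected graph with edge set $E$, it has order $l\min\{1,\sqrt{k|E|/m},k|E|/(\gamma m)\}$, where $m$ is the sample size and $\gamma$ is the noise margin.
This improves the two earlier rates by factors of $l\sqrt{|E|}$ and $l|E|$, and it is tight up to a logarithm for integer features of polynomial size.
We also determine the largest minimax risk among all classes of Natarajan dimension $d$.
For $m\ge d/\gamma^2$ it equals $ld\min\{\sqrt l,1/\gamma\}/(\gamma m)$ up to polylogarithmic factors, under arbitrarily correlated label noise.
\end{abstract}

\section{Introduction}

In tasks such as tagging a sentence or segmenting an image, many labels are predicted together.
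A factor graph records which labels interact, and the Hamming loss counts the labels that are wrong.
A basic statistical question is how the number of samples needed for learning grows with the graph.

\citet{bello} gave a minimax lower bound for this problem by adapting the binary argument of \citet{massart}.
Their main theorem bounds the excess risk from below by
\begin{equation}\label{eq:old}
\frac1{81}\min\left\{\frac{d-1}{\gamma m},\sqrt{\frac{d-1}{m}}\right\},
\end{equation}
where $d$ is the number of inputs that two adjacent labels can shatter while all other labels are clamped.
For affine potentials in $k$ features we have $d\le k+1$, so \eqref{eq:old} does not grow with the graph.
They observed that the dependence on $k$ and $m$ is right for linear potentials, and asked about tightness for general classes.

On the side of upper bounds, \citet{cortes} and \citet{liliu} proved margin-based generalization bounds for factor graphs.
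\citet{raman} showed that a multilabel class is learnable exactly when each of its coordinates is, and left optimal rates open.
One can also view the $2^l$ labelings as the classes of a multiclass problem.
For Natarajan dimension $d$ \citep{natarajan}, the usual analysis of empirical risk minimization then gives excess Hamming risk $O(ld(l+\log m)/(\gamma m))$.
For the zero-one loss much sharper results are known, both for linear classes \citep{daniely} and in general \citep{brukhim,cohen,pabbaraju}, including rates under a Massart gap \citep{lihan}.
Those results concern predicting the observed labeling exactly.
In our setting, the optimal labeling may have probability zero of being observed.

We make three contributions.
First, Theorem~\ref{thm:lower} extends \eqref{eq:old} to changes of many labels at once, and Theorem~\ref{thm:dim} computes the resulting dimension for affine potentials on every connected graph.
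Together they multiply the earlier bound by $l$ and replace $k$ by $k|E|$.
Second, Theorem~\ref{thm:grid} matches this lower bound up to a logarithm for integer features, for every connected graph and every margin.
Third, Theorem~\ref{thm:general} gives an upper bound for every class.
Up to logarithms, it improves on the bound for empirical risk minimization by a factor of $\max\{\sqrt l,\gamma l\}$, and it is the best possible bound in terms of $l,d,\gamma$ and $m\ge d/\gamma^2$.

\section{Preliminaries}

Let $\gX$ be the input space and let $\gY=\{-1,1\}^l$ with $l\ge2$.
We write $\log$ for the base-two logarithm, and $C$ for universal constants that may change from line to line.
We make the usual measurability assumptions, which hold for countable $\gX$ and for the affine class below.

\paragraph{The Hamming loss.}
We set $L_H(y,y')=\sum_{j=1}^l\Ind{y_j\ne y'_j}$.
The risk of a predictor $g:\gX\to\gY$ under a distribution $P$ is $R_P(g)=\E_{(x,y)\sim P}[L_H(g(x),y)]$.

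\paragraph{Factor graphs and scoring functions.}
Let $G$ be a connected factor graph with variables $V=\{1,\dots,l\}$ and a set $\Phi$ of unary and pairwise factors.
Let $E$ be the set of pairs of variables that share a factor, and put $N=l+|E|$.
Connectivity gives $N\le3|E|$.
A score $f(x,y)=\sum_{\phi\in\Phi}f_\phi(x,y_\phi)$ defines the predictor $f(x)=\arg\max_y f(x,y)$, with ties resolved in favor of the lexicographically largest labeling.
Throughout, $\gF$ is a class of predictors.

For $\gX\subseteq\R^k$, the \emph{affine class} $\Faff$ is obtained by letting each $f_\phi(\cdot,y_\phi)$ be an arbitrary affine function.
Let $\chi(y)\in\{-1,1\}^N$ list the values $y_v$ for $v\in V$ and $y_uy_v$ for $uv\in E$.
Up to terms that do not depend on $y$, the scores of this class are exactly
\[
\langle\theta,\Psi(x,y)\rangle,\qquad \Psi(x,y)=(1,x)\otimes\chi(y),\qquad\theta\in\R^p,\quad p=(k+1)N.
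\]
On a finite set of inputs we may assume that all maximizers are unique, by adding $\delta\sum_v2^{-v}y_v$ to the score for a small $\delta>0$.

\paragraph{Learning.}
Write $\mu_j(x)=\E[y_j\mid x]$.
For $\gamma\in[0,1]$, let $\gP_\gamma$ be the family of distributions for which some $f^*\in\gF$ satisfies
\[
f^*(x)_j\,\mu_j(x)\ge\gamma\qquad\text{for all $j$ and almost all $x$.}
\]
No assumption is made on the correlations between labels.
Conditioning on $x$ gives
\begin{equation}\label{eq:excess}
R_P(g)-R_P(f^*)=\E\sum_{j=1}^l|\mu_j(x)|\,\Ind{g(x)_j\ne f^*(x)_j}.
\end{equation}
Thus $f^*$ is a Bayes predictor, and $\gP_0$ consists of all distributions with a Bayes predictor in $\gF$.

\subsection{Minimax risk in structured prediction}

We study
\[
\M_m(\gF,\gamma)=\inf_{\gA}\sup_{P\in\gP_\gamma}\E_{S\sim P^m}\big[R_P(\gA(S))-R_P(f^*)\big],
\]
where $\gA$ ranges over all algorithms, possibly randomized.
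An algorithm is \emph{proper} if its output always lies in $\gF$, as is required by \citet{bello}.
Our lower bounds hold for all algorithms, and our upper bounds for $\Faff$ are attained by proper ones.
We abbreviate
\[
\psi(D)=\min\left\{1,\sqrt{\frac Dm},\frac{D}{\gamma m}\right\},
\]
omitting the last term when $\gamma=0$.
We use the following form of Assouad's lemma.

\begin{lemma}\label{lem:assouad}
Let $P_\varepsilon\in\gP_\gamma$, for $\varepsilon\in\{-1,1\}^D$, be finitely supported distributions that give mass $\alpha$ to each of $D$ distinct inputs $x_1,\dots,x_D$.
Suppose that for each $i$ there is a set $B_i$ of at least $w$ coordinates on which $\mu_j(x_i)=\beta\varepsilon_is_{ij}$, where $\beta>0$, $B_i$ and the signs $s_{ij}$ do not depend on $\varepsilon$.
Suppose also that the affinity $\sum_{x,y}\sqrt{P_\varepsilon(x,y)P_{\varepsilon'}(x,y)}$ is at least $1-1/(8m)$ whenever $\varepsilon$ and $\varepsilon'$ differ in one entry.
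Then $\M_m(\gF,\gamma)\ge D\alpha\beta w/4$.
\end{lemma}

Proofs not given in the main text are in Appendix~\ref{app}.

\section{Information-theoretic lower bound for structured prediction}

Our dimension records both how many independent decisions a class can make and how many labels each decision changes.
It is a scale-sensitive Natarajan dimension, analogous to the one used by \citet{simon} for regression.

\begin{definition}[$w$-shattering]
Let $w>0$.
A class $\gF$ $w$-shatters $x_1,\dots,x_d$ if there are labelings $y^{i,+},y^{i,-}$ with $L_H(y^{i,+},y^{i,-})\ge w$ such that, for every $\varepsilon\in\{-1,1\}^d$, some $f\in\gF$ has $f(x_i)=y^{i,\varepsilon_i}$ for all $i$.
\end{definition}

\begin{definition}[$w$-dimension]
The $w$-dimension $d_w(\gF)$ is the supremum of the sizes of the sets that $\gF$ $w$-shatters.
In particular, $d_1(\gF)$ is the Natarajan dimension.
\end{definition}

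\begin{theorem}\label{thm:lower}
For every class $\gF$, every $w>0$, every integer $2\le d\le d_w(\gF)$, and all $\gamma\in[0,1]$ and $m\ge1$,
\[
\M_m(\gF,\gamma)\ge\frac w{32}\,\psi(d-1).
\]
\end{theorem}

\begin{proof}
We follow the scheme of \citet{massart} and \citet{bello}.
The difference is that one coin determines all the uncertain labels, so that $w$ labels reveal no more than one label does.

\paragraph{Construction of the distributions.}
Let $x_1,\dots,x_d$ be $w$-shattered, and put
\[
D=d-1,\quad\beta_0=\min\{1,\sqrt{D/(8m)}\},\quad\beta=\max\{\gamma,\beta_0\},\quad\alpha=\min\{1/D,1/(8m\beta^2)\}.
\]
Under $P_\varepsilon$, each $x_i$ with $i\le D$ has mass $\alpha$.
Its labeling is $y^{i,\varepsilon_i}$ with probability $(1+\beta)/2$, and $y^{i,-\varepsilon_i}$ otherwise.
The remaining mass is placed on $(x_d,y^{d,+})$.
Every $|\mu_j(x_i)|$ is $\beta$ or $1$, and shattering supplies a Bayes predictor in $\gF$.
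Hence $P_\varepsilon\in\gP_\gamma$.

\paragraph{Applying Assouad's lemma.}
Neighboring distributions have affinity $1-\alpha(1-\sqrt{1-\beta^2})\ge1-\alpha\beta^2\ge1-1/(8m)$.
Let $B_i$ be the set where $y^{i,+}$ and $y^{i,-}$ differ.
Since $D/(8m\beta_0)\ge\beta_0$, Lemma~\ref{lem:assouad} gives
\[
\M_m(\gF,\gamma)\ge\frac w4\min\Big\{\beta,\frac D{8m\beta}\Big\}\ge\frac w4\min\Big\{\beta_0,\frac D{8m\gamma}\Big\}\ge\frac w{32}\psi(D).\qedhere
\]
\end{proof}

The proof of \eqref{eq:old} uses the clamped predictors as Bayes predictors, and so presupposes that they belong to $\gF$.
In that case the assignments $(1,1)$ and $(-1,-1)$ of the free pair show that $d_2(\gF)$ is at least the dimension in \eqref{eq:old}.
The case $w=2$ of Theorem~\ref{thm:lower} then gives \eqref{eq:old} with the constant $1/16$.
The main gain comes from taking $w$ of order $l$.

\section{Relation of the $w$-dimension to the factor graph}

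We show that nearly every parameter of the affine class can control half of the labels, whatever the shape of the graph.

\begin{theorem}\label{thm:dim}
Let $G$ be connected, let $k\ge5$, and suppose that $\gX\subseteq\R^k$ contains the integer grid $\{-4l^4,\dots,4l^4\}^k$.
Then
\[
(k-4)N\le d_{l/2}(\Faff)\le d_1(\Faff)\le(k+1)N.
\]
Consequently, for all $\gamma\in[0,1]$ and $m\ge1$,
\[
\M_m(\Faff,\gamma)\ge\frac l{640}\min\left\{1,\sqrt{\frac{kN}m},\frac{kN}{\gamma m}\right\}.
\]
\end{theorem}

\begin{proof}
The bound $d_1\le p$ is due to \citet{daniely}.
On a shattered set, the inner products of $\theta$ with the vectors $\Psi(x_i,y^{i,+})-\Psi(x_i,y^{i,-})$ take all strict sign patterns, so these vectors are linearly independent.

For the lower bound, five input coordinates will select two distant labelings, and the other coordinates will decide between them.

\paragraph{Construction of the labelings.}
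Take a spanning tree of $(V,E)$ and root it at a centroid $v_0$.
Let $V_s$ consist of $s$ and its descendants, so that $|V_s|\le l/2$ for $s\ne v_0$.
Put $V_0=\emptyset$.
For $t\in V$, let $\sigma^t$ equal $-1$ on $V_t$ and $1$ elsewhere.
An \emph{address} is a pair $(s,t)$ with $s\in\{0\}\cup(V\setminus\{v_0\})$ and $t\in V\setminus V_s$.
Its two labelings are
\[
y^{s,t,\pm}_v=\begin{cases}1&\text{if }v\in V_s,\\ \pm\sigma^t_v&\text{if }v\notin V_s.\end{cases}
\]
They differ in at least $l/2$ coordinates.

\paragraph{Selecting the two labelings.}
For an address $(s,t)$, define integers $x_1,\dots,x_5$ by
\[
\omega(v):=(v-s)^2\big(2(v-t)^2-1\big)=2v^4+x_4v^3+x_3v^2+x_2v+x_1,\qquad x_5=\sigma^t_{v_0}\sum_{v\notin V_s}\sigma^t_v.
\]
Expanding the product bounds their absolute values by $2l^4$, $8l^3$, $12l^2$, $8l$ and $l$, respectively, and hence by $4l^4$.
Call this vector $x^{s,t}$.
Write $v'$ for the parent of $v$, and consider the single affine score
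\[
f_0(x,y)=3l\sum_{v\ne v_0}\big(2v^4+x_4v^3+x_3v^2+x_2v+x_1\big)y_vy_{v'}+\sum_{v\in V}y_v-x_5y_{v_0}.
\]
We claim that its maximizers at $x^{s,t}$ are exactly $y^{s,t,+}$ and $y^{s,t,-}$.

We have $\omega(s)=0$, $\omega(t)\le-1$, and $\omega(v)\ge1$ at every other integer.
The first term of $f_0$ is therefore maximized exactly by the labelings that are constant on $V_s$ and equal to $\pm\sigma^t$ outside $V_s$.
Every other labeling loses at least $6l$ in this term, whereas the remaining terms vary by at most $4l$.
For the maximizers of the first term, the choice of $x_5$ gives $\sum_{v\notin V_s}y_v=x_5y_{v_0}$.
The remaining terms thus reduce to $\sum_{v\in V_s}y_v$, which proves the claim.

\paragraph{The differences span $\R^N$.}
Let $\Delta_{s,t}=\chi(y^{s,t,+})-\chi(y^{s,t,-})$.
Suppose that $a=((a_v),(a_{uv}))\in\R^N$ is orthogonal to all these vectors, and set $a_{uv}=0$ for $uv\notin E$.
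Then
\[
0=\langle a,\Delta_{s,t}\rangle=2\sum_{v\notin V_s}\sigma^t_v\Big(a_v+\sum_{u\in V_s}a_{uv}\Big).
\]
Fix $s$, and restrict the vectors $\sigma^t$, $t\notin V_s$, to $V\setminus V_s$.
Since $\sigma^{v_0}$ is constant, their span contains the indicators of the sets $V_t\setminus V_s$.
These indicators form a triangular basis.
It follows that
\begin{equation}\label{eq:span}
a_v+\sum_{u\in V_s}a_{uv}=0\qquad\text{for every }v\notin V_s.
\end{equation}
Taking $s=0$ gives $a_v=0$ for all $v$.
Given an edge, name its endpoints $u,v$ so that $v\notin V_u$, which also ensures $u\ne v_0$.
From \eqref{eq:span} with $s=u$, subtract \eqref{eq:span} for each child of $u$.
This leaves $a_{uv}=0$.
Hence $a=0$, and we can choose $N$ addresses whose vectors $\Delta_{s,t}$ form a basis.

\paragraph{Shattering.}
Let $e_1,\dots,e_{k-5}$ be the standard basis of $\R^{k-5}$, and let $e_0=0$.
Consider the $(k-4)N$ inputs $(x^{s,t},e_j)$ for the chosen addresses, with arbitrary signs $\varepsilon_{s,t,j}$.
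For each $j$ there is $a^j\in\R^N$ with $\langle a^j,\Delta_{s,t}\rangle=\varepsilon_{s,t,j}$ for all chosen $(s,t)$.
Let $A$ be the affine map with $A(e_j)=a^j$.
For small $\delta>0$, the affine score
\[
f_0(x,y)+\delta\,\langle A(x_6,\dots,x_k),\chi(y)\rangle
\]
is maximized at $(x^{s,t},e_j)$ only by $y^{s,t,\varepsilon_{s,t,j}}$.
These inputs are therefore $(l/2)$-shattered.
The risk bound follows from Theorem~\ref{thm:lower} and $(k-4)N-1\ge kN/10$.
\end{proof}

In comparison, the dimension in \eqref{eq:old} is at most $k+1$ for this class, because the choice between two fixed labelings is made by a halfspace.

The gain is not limited to affine potentials.
When each factor has its own input, the complexities of arbitrary factor classes add up.

\begin{proposition}\label{prop:local}
Let $G$ be connected and $\gX=\prod_\phi\gX_\phi$.
Let $\gF$ be given by the scores $\sum_\phi f_\phi(x_\phi,y_\phi)$, where each $f_\phi$ ranges independently over a nonempty class that is closed under adding functions of $y_\phi$ alone.
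Put $\partial f_\phi(z)=f_\phi(z,\mathbf 1)-f_\phi(z,-\mathbf 1)$.
Suppose there are $o_\phi,z_{\phi,1},\dots,z_{\phi,r_\phi}\in\gX_\phi$ such that the numbers $\partial f_\phi(z_{\phi,i})-\partial f_\phi(o_\phi)$ take all $2^{r_\phi}$ strict sign patterns.
Then $d_l(\gF)\ge\sum_\phi r_\phi$.
\end{proposition}

\section{Tightness of the lower bound}

For integer features, Theorem~\ref{thm:dim} is tight up to a logarithm in all of its parameters.

\begin{theorem}\label{thm:grid}
Let $q\ge1$ and $\gX\subseteq\{-q,\dots,q\}^k$.
For all $\gamma\in[0,1]$ and $m\ge1$,
\[
\M_m(\Faff,\gamma)\le C\,l\,\psi\big(kN\log(2qm)\big),
\]
and this bound is attained by a proper algorithm.
\end{theorem}

The proof counts lattice points, which is not possible for real features or for general classes.
The next theorem covers both.

\begin{theorem}\label{thm:general}
Let $d,m\ge1$ be integers, let $\gamma\in(0,1]$, and put
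\[
L=\log(2lm),\qquad W=\frac1\gamma\min\Big\{\sqrt l,\frac1\gamma\Big\}.
\]
\begin{enumerate}
\item[(a)] Every class with $d_1(\gF)\le d$ satisfies $\M_m(\gF,\gamma)\le C\,l\,d\,W L^8/m$.
For $\Faff$ on any $\gX\subseteq\R^k$, a proper algorithm attains this bound with $d=(k+1)N$.
\item[(b)] If $m\ge d/\gamma^2$, there is a class of factor-graph predictors on $G$ with $d_1(\gF)=d$ and $\M_m(\gF,\gamma)\ge l\,d\,W/(256m)$.
\end{enumerate}
\end{theorem}

In particular, for real features and any fixed $\gamma>0$, the lower bound of Theorem~\ref{thm:dim} is tight up to a polylogarithmic factor on every connected graph.

Our algorithm first learns lists of candidate labelings.
Lists were used in this way by \citet{brukhim}, and in combination with compression by \citet{cohen}.
Here the lists must contain $f^*(x)$, which the algorithm may never observe, and we need lists of every size.
Put $U=\min\{l,\gamma^{-2}\}$, so that $W^2=U/\gamma^2$ and $1\le U\le W$.
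Write $h^+=\max\{1,h\}$.

\begin{lemma}\label{lem:list}
Let $d_1(\gF)\le d$ and $2\le n\le m$.
For each integer $h\ge0$ there is a randomized algorithm that, from $n-1$ samples of any $P\in\gP_\gamma$, produces lists $\Lambda(x)\subseteq\gY$ of size at most $2^h$ such that, for an independent input $x$,
\[
\bP[f^*(x)\notin\Lambda(x)]\le\frac{C\,d\,L^5}{\gamma^2n}\Big(1+\frac U{h^+}\Big).
\]
\end{lemma}

\begin{proof}
We repeatedly halve the logarithm of the list size.
Each step compares the entropy of the unknown labelings with the information in one observation, in the spirit of \citet{hks}.

\paragraph{Reduction to a finite game.}
Fix inputs $x_1,\dots,x_n$.
An adversary chooses $z_i=f(x_i)$ for some $f\in\gF$, and laws $Q_i$ on $\gY$ with $z_{ij}\E_{Q_i}[y_j]\ge\gamma$ for all $i,j$.
One observation is drawn independently from each $Q_i$.
The learner receives a uniformly random index $i$ and all observations except the $i$-th, and loses if its list misses $z_i$.

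Given $z_i$, the admissible $Q_i$ form a polytope, and the probability of losing is affine in each $Q_i$.
We may therefore restrict the adversary to finitely many choices.
By the minimax theorem, it suffices to bound the Bayes loss under every prior on these choices.
A strategy for the game gives the required algorithm: insert the test input at a uniformly random position among the training inputs, and play the strategy for the resulting sequence.

Fix a prior, and let $\pi$ be an independent uniform permutation.
Let $Z_t$ and $Y_t$ be the true labeling and the observation at position $\pi(t)$, and put $\gD_t=(\pi,Y_1,\dots,Y_t)$.
Let $e(t,h)$ be the least probability that a list of size at most $2^h$, computed from $\gD_t$, misses $Z_{t+1}$.
By the symmetry of $\pi$, the value is the same if $Z_{t+1}$ is replaced by any $Z_i$ with $i>t$.
Thus $e(t,h)$ is nonincreasing in $t$.
It vanishes for $h\ge l$, and the Bayes loss of the game is $e(n-1,h)$.

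\paragraph{Shortening the lists.}
Let $T=\lceil2\gamma^{-2}\ln(nl^2)\rceil$ and $\tau=\lceil2T\log n\rceil$.
We claim that for integers $h,h'\ge0$ and $b\ge1$ with $t+b\le n-1$,
\begin{equation}\label{eq:step}
e(t+b,h')\le e(t,h)+\frac1{(h')^+}\Big(\tau\,e(t,h)+\frac{12Td(h+\log n)}b\Big).
\end{equation}
For $t<i\le t+b$, take an optimal list of size at most $2^h$ for $Z_i$ given $\gD_t$.
Let $\widetilde Z_i=Z_i$ if this list contains $Z_i$, and $\widetilde Z_i=\star$ otherwise.
Write $\widetilde Z$ for the tuple of these $b$ variables.

A Bernoulli variable of mean $u$ has entropy at most $u\log n+3/n$, as its cross-entropy with the Bernoulli law of mean $1/n$ shows.
Each indicator $\Ind{\widetilde Z_i=\star}$ therefore has entropy at most
\[
\eta:=e(t,h)\log n+3/n.
\]
Natarajan's lemma states that a class of Natarajan dimension at most $d$, on at most $n$ points with at most $K$ labels at each point, has at most $(nK^2)^d$ members \citep[Lemma 29.4]{ssbd}.
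Given $\gD_t$ and the positions of the stars, the other entries of $\widetilde Z$ range over such a class with $K=2^h$.
The chain rule now gives
\[
\sum_{i=t+1}^{t+b}I(\widetilde Z_i;Y_i\mid\gD_{i-1})\le\sum_{i=t+1}^{t+b}I(\widetilde Z;Y_i\mid\gD_{i-1})\le H(\widetilde Z\mid\gD_t)\le b\eta+d(2h+\log n).
\]
Fix an $i$ whose term on the left is at most $\eta+d(2h+\log n)/b$.

For the analysis only, draw $T$ independent copies from the conditional law of $Y_i$ given $(\gD_{i-1},\widetilde Z_i)$.
By conditional independence, they carry at most $T\,I(\widetilde Z_i;Y_i\mid\gD_{i-1})$ bits about $\widetilde Z_i$ given $\gD_{i-1}$.
Given $\pi$ and the adversary's choice, $Y_i$ is independent of $(\gD_{i-1},\widetilde Z_i)$.
So when $\widetilde Z_i=z\ne\star$, the law of each copy is a mixture of laws admissible for $z$, and is itself admissible for $z$.
By Hoeffding's inequality, the coordinatewise majority of the copies then fails to equal $z$ with probability at most $l\exp(-T\gamma^2/2)\le1/(nl)$.

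Given the copies, we can describe $\widetilde Z_i$ by saying whether it is a star, whether it is a labeling on which the majority failed, and in the latter case which labeling it is.
This costs at most $\eta+(3+\log n)/n+1/n$ bits.
Therefore
\begin{align*}
H(\widetilde Z_i\mid\gD_{i-1})&\le(T+1)\eta+\frac{Td(2h+\log n)}b+\frac{4+\log n}n\\
&\le\tau\,e(t,h)+\frac{12Td(h+\log n)}b.
\end{align*}
List the $2^{h'}$ most probable values of $\widetilde Z_i$ other than $\star$, given $\gD_{i-1}$.
A labeling outside this list has conditional probability at most $1/(2^{h'}+1)\le2^{-(h')^+}$.
By Markov's inequality, $\widetilde Z_i$ is such a labeling with probability at most $H(\widetilde Z_i\mid\gD_{i-1})/(h')^+$.
Adding the probability of a star, and using $e(t+b,h')\le e(i-1,h')$, proves \eqref{eq:step}.

\paragraph{Iteration.}
Let $J\ge0$ be the least integer with $2^J\tau\ge l$, so that $J+1\le L$.
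Put $b=\lfloor(n-1)/(J+1)\rfloor$.
If $b=0$ the lemma is trivial, and otherwise $b\ge n/(4L)$.
Start from $e(0,2^J\tau)=0$, and apply \eqref{eq:step} with $(h,h')=(2^{j+1}\tau,2^j\tau)$ for $j=J-1,\dots,0$.
Step $j$ multiplies the error by at most $1+2^{-j}$ and adds at most $36Td/b$.
Since $\prod_{j\ge0}(1+2^{-j})<5$, we obtain
\[
\bar e:=e(Jb,\bar h)\le180JTd/b,\qquad\text{where }\bar h=\min\{\tau,l\}.
\]
Also $\tau\bar e=\bar h\bar e$, because $\bar e=0$ when $\tau\ge l$.
One more application of \eqref{eq:step} gives
\[
e(n-1,h)\le\frac{C(J+1)Td}b\Big(1+\frac{\bar h+\log n}{h^+}\Big).
\]
The lemma follows from $T\le CL/\gamma^2$ and $\bar h+\log n\le CL^2U$.
\end{proof}

We turn lists into finite families of predictors by compression.
A \emph{compression scheme of size $\kappa$} is a map $\rho$ from sequences of labeled examples to predictors with the following property.
Every sample of at most $m$ examples labeled by a member of $\gF$ is labeled correctly by $\rho(s)$, for some sequence $s$ of at most $\kappa$ of its examples.
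We fix one such $s$ for each sample and call $\rho(s)$ the \emph{reconstruction} of the sample.

\begin{lemma}\label{lem:compress}
(i) If $d_1(\gF)\le d$ and $m\ge CdL^5$, then $\gF$ has a compression scheme of size at most $CdL^6$.
(ii) The class $\Faff$ has a scheme of size $p$ with values in $\Faff$.
(iii) Fix a scheme of size $\kappa\ge1$, a list function $\Lambda$, and $f^*\in\gF$.
Draw $n$ independent inputs from $P$, where $2\kappa\le n\le m$.
Let $g$ be the reconstruction of the examples $(x_i,f^*(x_i))$ with $f^*(x_i)\in\Lambda(x_i)$.
Then, for an independent input $x$,
\[
\bP[g(x)\ne f^*(x)]\le\bP[f^*(x)\notin\Lambda(x)]+C\kappa\log(2n)/n.
\]
\end{lemma}

We write $P\xi$ for the mean of a function $\xi$, and $P_n\xi$ for its average over $n$ independent samples.

\begin{lemma}\label{lem:offset}
Let $\Xi$ be a finite family of functions with values in $[-1,1]$, and let $0<\lambda\le1/2$.
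Then
\[
\E\max_{\xi\in\Xi}\big[(P-P_n)\xi-\lambda P_n\xi^2\big]\le\frac{\ln|\Xi|}{\lambda n}.
\]
The same holds with $P\xi^2$ in place of $P_n\xi^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
We may assume $m\ge CdL^8$, since the risk never exceeds $l$.
Take a compression scheme of size $\kappa\le CdL^6$, using Lemma~\ref{lem:compress}(ii) for the affine class.
Split the sample into three parts of size $n=\lfloor m/3\rfloor$, and put $\zeta=dL^7/m$.
Let $R\ge1$ be the least integer with $2^R\ge U$.
Then $2^R\le2U$ and $R\le L$.

\paragraph{Construction of the candidates.}
Apply Lemma~\ref{lem:list} to the first part.
With $h=0$ it gives a predictor $g_0$, and we set $\gG_0=\{g_0\}$.
With $h=2^r$ it gives lists $\Lambda_r$, for $1\le r\le R$.
If $U=l$, take $\Lambda_R(x)=\gY$, which obeys the same size bound.

Let $\gG_r$ consist of the predictors $\rho(s)$, where $s$ is a sequence of at most $\kappa$ pairs $(x,z)$ with $x$ an input of the second part and $z\in\Lambda_r(x)$.
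Then $\ln|\gG_r|\le C\kappa L2^r$.
By Lemmas~\ref{lem:list} and~\ref{lem:compress}(iii), there are $g_r\in\gG_r$, independent of the third part, with
\[
\epsilon_r:=\bP[g_r(x)\ne f^*(x)]\le C\zeta W^22^{-r}\qquad(0\le r\le R).
\]
Moreover $\epsilon_R\le C\zeta W$.
If $U=\gamma^{-2}$, this holds because $2^R\ge U=W$.
If $U=l$, it holds because $\Lambda_R$ never misses.

\paragraph{Selection by chaining.}
Let $\ell_g(x,y)=L_H(g(x),y)/l$ and $\lambda_r=2^r/(4W)\le1/2$.
Using the third part, choose $(\hat g_0,\dots,\hat g_R)\in\gG_0\times\dots\times\gG_R$ to minimize
\[
P_n\ell_{\hat g_R}+\sum_{r=1}^R\lambda_rP_n\Ind{\hat g_r\ne\hat g_{r-1}},
\]
and output $\hat g_R$.
For the affine class this output is proper.

Condition on the families $\gG_r$.
For each $r$, apply Lemma~\ref{lem:offset} with $\lambda_r$ to the functions $\ell_g-\ell_{g'}$, where $g\in\gG_r$ and $g'\in\gG_{r-1}$.
Their squares are at most $\Ind{g\ne g'}$.
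Sum these inequalities along the chosen chain, and compare its objective with that of $(g_0,\dots,g_R)$.
The terms involving $\ell_{g_0}$ cancel in expectation, leaving
\[
\E P\ell_{\hat g_R}-P\ell_{f^*}\le\epsilon_R+\sum_{r=1}^R\Big(\lambda_r(\epsilon_r+\epsilon_{r-1})+\frac{\ln(|\gG_r||\gG_{r-1}|)}{\lambda_rn}\Big).
\]
Each term on the right is at most $C\zeta W$.
The total is at most $CL\zeta W$, and multiplying by $l$ completes the proof.
\end{proof}

\section{Discussion}

For affine potentials and integer features of polynomial size, we have determined the minimax Hamming risk on every connected graph up to a logarithm.
The graph enters only through its numbers of variables and edges.
The same conclusion holds for $\gX=\{0,1\}^k$ once $k\ge C\log l$.
Indeed, the five address coordinates in Theorem~\ref{thm:dim} are affine functions of $O(\log l)$ bits, and the rest of the construction is unchanged.

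For general classes, Theorem~\ref{thm:general} shows that the $1/\gamma$ dependence of binary classification does not persist.
When $l\ge\gamma^{-2}$, the worst-case dependence at a given Natarajan dimension is $1/\gamma^2$.

Some questions remain open.
For affine potentials with unrestricted real features and small $\gamma$, our fast-rate bounds differ by a factor of $\min\{\sqrt l,1/\gamma\}$ besides logarithms.
For an individual class at constant margin, Theorems~\ref{thm:lower} and~\ref{thm:general} agree up to logarithms when $d_w$ is comparable to $d_1\ge2$ for some $w$ of order $l$, but they do not determine the risk of every class.
Finally, the algorithm of Theorem~\ref{thm:general} needs to know $\gamma$, our algorithms are not computationally efficient, and we have not optimized the power of $L$.

\newpage
\appendix
\begin{center}\large\bf SUPPLEMENTARY MATERIAL\end{center}

\section{Detailed Proofs}\label{app}

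\subsection{Proof of Lemma~\ref{lem:assouad}}
\begin{proof}
Affinity is multiplicative over products, and two laws with affinity $a$ have total variation distance at most $\sqrt{1-a^2}$.
Neighboring sample laws are therefore at distance at most $\sqrt{1-(1-1/(8m))^{2m}}\le1/2$.

Let $u_i\in[0,1]$ be the fraction of $j\in B_i$ for which the algorithm predicts $-s_{ij}$ at $x_i$.
By \eqref{eq:excess}, the input $x_i$ contributes at least $\alpha\beta wu_i$ to the excess risk if $\varepsilon_i=1$, and at least $\alpha\beta w(1-u_i)$ otherwise.
If $\varepsilon$ and $\varepsilon'$ differ only in entry $i$, then $\E_\varepsilon u_i+\E_{\varepsilon'}(1-u_i)\ge1/2$.
Averaging over $\varepsilon$ and summing over $i$ proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}
\begin{proof}
Let $x^{\phi,i}$ have component $z_{\phi,i}$ at $\phi$, and $o_{\phi'}$ at every other factor $\phi'$.
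Given signs $\varepsilon_{\phi,i}$, choose each $f_\phi$ to realize its pattern.
Add a function of $y_\phi$ so that $\partial f_\phi(o_\phi)=0$.
Then add $Ky_uy_v$ to each pairwise factor, which does not change any $\partial f_\phi$.
Since $G$ is connected, for large $K$ only $\mathbf 1$ and $-\mathbf 1$ can be maximizers at these finitely many inputs.
At $x^{\phi,i}$ their scores differ by $\partial f_\phi(z_{\phi,i})$, which has sign $\varepsilon_{\phi,i}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:compress}}
\begin{proof}
(i) We use the passage from learning to compression of \citet{david}.
Apply Lemma~\ref{lem:list} with $\gamma=1$ and $h=0$.
It gives a learner with expected zero-one error at most $1/8$ from $n_0\le CdL^5$ noiseless examples.
Predicting its most probable output at each input gives a deterministic learner with expected error at most $1/4$.

Fix a nonempty sample of size at most $m$ labeled by a member of $\gF$.
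For every distribution on this sample, some sequence of $n_0$ of its examples makes the learner's error at most $1/4$.
By the minimax theorem, there is a distribution on such sequences under which each example is misclassified with probability at most $1/4$.
Draw $\lceil8\ln(2m)\rceil$ sequences independently.
By Hoeffding's inequality and a union bound, with probability at least $1/2$ every example is labeled correctly by more than half of the resulting predictors.
We let $s$ be the concatenation of such sequences.
The map $\rho$ splits $s$ into blocks of length $n_0$ and takes the majority vote of their predictors.
On sequences of other lengths it returns a fixed predictor.

(ii) Schemes of this kind for linear classes are due to \citet{daniely}.
Let $\rho(s)$ be the predictor given by the $\theta$ of least norm satisfying
\[
\langle\theta,\Psi(x,z)-\Psi(x,y)\rangle\ge1\qquad\text{for all $(x,z)$ in $s$ and all $y\ne z$,}
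\]
with $\theta=0$ if there is no solution.
For a sample labeled by the class, the constraints are feasible, since the maximizers can be made unique.
The optimum is a nonnegative combination of the normals of active constraints.
By Carath\'eodory's theorem for cones, $p$ of them suffice.
The at most $p$ examples that contain these constraints have the same optimum.

(iii) This is the argument of \citet{lw}.
There are at most $(n+1)^\kappa$ sequences of at most $\kappa$ indices.
Each defines a predictor $g'$ through $\rho$ and the labels of $f^*$.
Condition on the indexed inputs.
If the set $\{x:f^*(x)\in\Lambda(x),\ g'(x)\ne f^*(x)\}$ has mass greater than $u$, all the other inputs avoid it with probability at most $e^{-un/2}$.
For $g$, every input avoids this set.
Its mass therefore exceeds $u$ with probability at most $\min\{1,(n+1)^\kappa e^{-un/2}\}$.
Integrating over $u$ bounds its expected mass by $2(\kappa\ln(n+1)+1)/n$.
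\end{proof}

\subsection{Proof of Lemma~\ref{lem:offset}}
\begin{proof}
For $|u|\le1/2$ we have $e^{u-u^2}\le1+u$ and $e^u\le1+u+u^2$.
Taking $u=-\lambda\xi$ gives
\[
\E\,e^{\lambda(P\xi-\xi)-\lambda^2\xi^2}\le e^{\lambda P\xi}(1-\lambda P\xi)\le1,\qquad\E\,e^{\lambda(P\xi-\xi)-\lambda^2P\xi^2}\le1.
\]
Multiply over the $n$ samples, sum over $\Xi$, and apply Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:grid}}
\begin{proof}
Let $u=p\log(2qm)/m$ and $n=\lfloor m/2\rfloor$.
We may assume that $u$ is below a small universal constant, so that $n\ge2p$.

We first count the tuples $(z_1,\dots,z_n)$ that the class assigns to the first $n$ inputs.
The counting idea goes back to \citet{chow} for threshold functions, and lattice polytopes were used for graphical models by \citet{pachter} and \citet{elizalde}.
Each such tuple is the unique maximizer over $\gY^n$ of $\langle\theta,\sum_i\Psi(x_i,z_i)\rangle$ for some $\theta$.
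Distinct tuples therefore have distinct sums $\sum_i\Psi(x_i,z_i)$.
These sums lie in $\{-nq,\dots,nq\}^p$, so there are at most $(2nq+1)^p$ tuples.

Let $\gG\subseteq\Faff$ contain the reconstruction of each tuple under Lemma~\ref{lem:compress}(ii).
Then $\ln|\gG|\le Cnu$.
By Lemma~\ref{lem:compress}(iii) with $\Lambda(x)=\gY$, some $g^*\in\gG$, determined by $f^*$ and the first $n$ inputs, has $\bP[g^*(x)\ne f^*(x)]\le Cu$.
Output the $\hat g\in\gG$ with least Hamming loss on the next $n$ samples.

Put $\xi_g=\ell_g-\ell_{f^*}$, where $\ell_g(x,y)=L_H(g(x),y)/l$.
Since $P_n\xi_{\hat g}\le P_n\xi_{g^*}$, Lemma~\ref{lem:offset} gives
\[
\E P\xi_{\hat g}\le Cu+\lambda\,\E P\xi_{\hat g}^2+Cu/\lambda\qquad(0<\lambda\le1/2).
\]
Taking $\lambda=\sqrt u$ gives $\E P\xi_{\hat g}\le C\sqrt u$.
If $\gamma>0$, then $|\xi_g|\le L_H(g(x),f^*(x))/l\le1$ and \eqref{eq:excess} imply $P\xi_g^2\le P\xi_g/\gamma$.
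Taking $\lambda=\gamma/2$ then gives $\E P\xi_{\hat g}\le Cu/\gamma$.
The excess risk of $\hat g$ is $lP\xi_{\hat g}$, which proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}(b)}
\begin{proof}
Let $b=\lfloor\min\{l/2,\gamma^{-2}\}\rfloor$, so that $b\ge\max\{1,U/4\}$.
Let $\gX$ consist of a point $x_0$ and the pairs $(i,j)$ with $1\le i\le d$ and $1\le j\le b$.
For $\varepsilon\in\{-1,1\}^{d\times b}$, define
\[
f_\varepsilon(x_0)=\mathbf 1,\qquad f_\varepsilon(i,j)=(\varepsilon_{i1},\dots,\varepsilon_{ib},\underbrace{\varepsilon_{ij},\dots,\varepsilon_{ij}}_{l-b}).
\]
These predictors come from the scores $\sum_vf_\varepsilon(x)_vy_v$, which decompose over $G$.
The labeling of $(i,j)$ determines the labelings of all inputs with the same $i$.
A shattered set thus contains at most one input for each $i$, and it cannot contain $x_0$.
Since $\{(i,1):i\le d\}$ is shattered, the Natarajan dimension is $d$.

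Put $\beta=\gamma\sqrt b\in[\gamma,1]$ and $\alpha=1/(16m\beta^2)$.
Give each $(i,j)$ mass $\alpha$.
The total is $d/(16m\gamma^2)\le1$, and the remaining mass is placed on $(x_0,\mathbf 1)$.
At $(i,j)$, draw the first $b$ labels independently with means $\gamma\varepsilon_{i1},\dots,\gamma\varepsilon_{ib}$.
Let the other $l-b\ge l/2$ labels equal one further independent sign with mean $\beta\varepsilon_{ij}$.
This distribution belongs to $\gP_\gamma$, with Bayes predictor $f_\varepsilon$.

Flipping $\varepsilon_{ij}$ reverses one sign of bias $\gamma$ at each of $b$ inputs, and one sign of bias $\beta$ at one input.
The affinity is therefore at least $1-\alpha(b\gamma^2+\beta^2)=1-1/(8m)$.
Lemma~\ref{lem:assouad} with $D=db$ and $w=l/2$ gives
\[
\M_m(\gF,\gamma)\ge\frac{db\,\alpha\beta\,l}8=\frac{l\,d\sqrt b}{128\gamma m}\ge\frac{l\,d\,W}{256m}.\qedhere
\]
\end{proof}

\end{document}
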